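# A Feasible Method with Monotone Descent and Optimal Worst-Case Order of Convergence for Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an interior method with monotone descent for possibly nonconvex problems in $n$ variables with finitely or infinitely many inequality constraints. The data have locally Lipschitz Hessians, but only first derivatives are used. Each iteration solves a model problem approximately. Suppose the iterates accumulate at a point that satisfies the Mangasarian–Fromovitz condition, a growth condition of order $\theta\in[2,3)$, and an error bound. The error bound is automatic for convex problems, and for finitely many constraints when $\theta=2$. Then the method eventually uses one evaluation per iteration and converges with R-order at least $\tau$, the root larger than one of $\theta\tau^n=2\tau^{n-1}+1$. For $\theta=2$, convergence is also Q-superlinear. Linear independence, strict complementarity and hypotheses on the Hessian estimates are not needed. For $n\ge2$ and an unrestricted number of constraints, no deterministic first-order method can guarantee a higher order. With exact Hessians, the optimal order is $3/\theta$.

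**Keywords:** nonlinear programming, semi-infinite programming, feasibility, monotone descent, quasi-Newton methods, order of convergence

## 1. Introduction

When function evaluations are costly, it is desirable that each iterate be feasible and better than its predecessor. We consider methods with these two properties for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad d_j(x)\ge0,\quad j\in J, \tag{P}$$

where the functions are smooth, convexity is not assumed, and $J$ is a nonempty compact metric space. The choice $J=\{1,\dots,m\}$ gives the usual nonlinear program.

For finite $J$, Bakhtiari and Tits [5], building on [15], obtained a primal-dual interior-point method of this kind. Their quasi-Newton result [5, Theorem 11] is two-step superlinear convergence. It requires linear independence of the active gradients, strict complementarity and second order sufficiency. It also postulates that the Hessian estimates are bounded and satisfy a condition of Dennis–Moré type. No update is shown to have these properties, and no order of convergence is obtained. With exact Hessians the rate is quadratic [5, Theorem 12]. Both results rest on identification of the active set, and neither is uniform as the number of constraints grows.

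Some of these restrictions have been lifted. Feasible methods such as [7] do without strict complementarity, but retain a hypothesis on the Hessian estimates. Stabilized SQP needs no constraint qualification; see [8] for a quasi-Newton version and [18] for primal quadratic convergence. Those results are local, concern finite $J$, and allow infeasible iterates.

Closest to our work are two methods that use the exact Hessian of every constraint and attain order $3/2$. Polak, Mayne and Higgins [16] treat strongly convex semi-infinite minimax problems. Anitescu [2] treats finite $J$ under the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth. For smooth nonsingular equations, the order of the secant method is the root of $t^{n+1}=t^n+1$, provided the steps stay in general position [14]. In [9] this proviso is removed by means of adjoint derivative information. Recent explicit rates for BFGS-type methods concern unconstrained problems [20] or linear equality constraints [19].

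Our goal is to strengthen [5, Theorem 11] and to determine the best order that can be guaranteed regardless of the number of constraints. We assume locally Lipschitz Hessians and, at one accumulation point, MFCQ, growth of order $\theta\in[2,3)$, and an error bound. The regularity assumptions of [5] imply all of these with $\theta=2$. We prove that a gradient-only feasible descent method then converges with R-order at least $\tau$, where

$$\theta\tau^n=2\tau^{n-1}+1,\qquad \tau>1, \tag{1}$$

and one-step Q-superlinearly if $\theta=2$ (Theorem 8). The cardinality of $J$ does not enter the estimate. For $\theta=2$ we have $\tau=(1+\sqrt3)/2$ when $n=2$, and $\tau-1\sim(\ln n)/n$ for large $n$. By comparison,finite-difference Hessians in a method of order $3/2$ yield only $(3/2)^{1/(n+1)}$ per evaluation. For $n\ge2$, the order $\tau$ is exactly optimal among deterministic first-order methods on this class, and the order $3/2$ of [16] is optimal with exact Hessians and $\theta=2$ (Theorem 10).

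The algorithm is not that of [5], and there is a price for the added generality. A fixed number of linear systems is replaced by the approximate solution of a model problem, which involves no function evaluations. At solutions that are regular in the sense of [5], three linear solves eventually suffice if a parameter is large enough (Proposition 9). Also, our global convergence theorem needs bounded iterates and more smoothness than [5, Theorem 8], although it needs no linear independence.

Several ingredients are borrowed. Conservative models that preserve feasibility come from [3, 17], cubic regularization from [13], and their combination with exact Hessians from [11]. The inner stopping test is patterned on [6], and the secant pairs are selected as a barycentric spanner [4]. The key additional device is a matrix $Q$ that bounds the errors in all the Hessian estimates at once and sets the feasibility margin.

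Section 2 develops the algorithm and Section 3 analyzes it. Section 4 constructs the worst-case problems, and Section 5 concludes. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

## 2. The algorithm

Let $X$ be the feasible set, $X_0$ the set where all $d_j$ are positive, $I(x)=\{j:d_j(x)=0\}$, and $g=\nabla f$. A *problem function* is $f$ or one of the $d_j$. An *evaluation* returns the values and gradients of all problem functions at one point. The following is assumed throughout.

**Assumption 1.** $X$ is nonempty. The problem functions are twice continuously differentiable, and $d_j(x)$, $\nabla d_j(x)$, $\nabla^2d_j(x)$ are continuous in $(j,x)$. For each bounded convex set $\Omega$ there is $L\ge1$ that bounds, on $\Omega$ and for all problem functions, the norms of the gradient and Hessian and the Lipschitz constant of the Hessian.

Let $\Lambda$ be the set of finitely supported nonnegative weights $\lambda=(\lambda^0,(\lambda^j)_{j\in J})$ with sum one. Define

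$$G(x,\lambda)=\lambda^0g(x)-\sum_{j\in J}\lambda^j\nabla d_j(x),\qquad \sigma(x,\lambda)=\sum_{j\in J}\lambda^jd_j(x).$$

For fixed $x$, the range of $(G,\sigma)$ is the convex hull of a compact set, hence compact. A point $x\in X$ is a *Fritz John point* if $G=0$ and $\sigma=0$ for some $\lambda\in\Lambda$. It is a *KKT point* if this holds with $\lambda^0>0$.

MFCQ holds at $x\in X$ if some $v$ satisfies $\langle\nabla d_j(x),v\rangle>0$ for all $j\in I(x)$. By compactness of $J$, after scaling $v$ down there is $a>0$ with

$$d_j(y)+\langle\nabla d_j(y),v\rangle\ge a\quad\text{for all } j\in J\text{ and all } y \text{ near } x. \tag{2}$$

If $x$ is not a Fritz John point, separation gives such a $v$ with $\langle g(x),v\rangle<0$. By (2), short steps along $v$ then lead into $X_0$ and decrease $f$. In particular, local minimizers are Fritz John points.

We first describe the Hessian estimates. Let $x_0,\dots,x_k$ be the iterates so far. For $i<k$ put

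$$s_i=x_{i+1}-x_i\ne0,\qquad w_{ik}=\|s_i\|\,(\|s_i\|+\|x_k-x_{i+1}\|).$$

The *candidates* at iteration $k$ are the $n$ coordinate vectors and the vectors $s_i/w_{ik}$. Given a problem function $c$, attach to these the data $0$ and $(\nabla c(x_{i+1})-\nabla c(x_i))/w_{ik}$, respectively.

Select $n$ candidates as the columns of a nonsingular matrix $A$ such that $\|A^{-1}a\|_\infty\le2$ for every candidate $a$. To do so, start from the identity. Whenever a component of some $A^{-1}a$ exceeds 2 in modulus, replace the corresponding column by $a$. Each exchange more than doubles $|\det A|$, so the process ends. Set $Q=(AA^T)^{-1/2}$. Then $\|Qs\|=\|A^{-1}s\|$ for all $s$, and hence

$$\|Qa\|\le2\sqrt n\ \text{ for every candidate } a,\qquad \|Q\|\le2n. \tag{3}$$

Let $Y^c$ be the matrix of data attached to the columns of $A$. Let $H^c$ be the symmetric matrix that minimizes $\|HA-Y^c\|_F$. This is a linear least squares problem [10], and $H^c$ depends linearly on $Y^c$. Define

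$$q^c(s)=c(x_k)+\langle\nabla c(x_k),s\rangle+\tfrac12\langle s,H^cs\rangle,$$

$$R(s)=\langle s,Qs\rangle+\|s\|^3,\qquad \eta(s)=\|Qs\|+\|s\|^2.$$

Note that $R(s)\le\|s\|\eta(s)$ and $\|\nabla R(s)\|\le3\eta(s)$.

From now on, $L$ refers to a bounded convex set that contains the closed unit balls about the iterates under consideration, and $L_1=\sqrt n\,L$.

**Lemma 1.** *For every problem function $c$, the matrix $E=H^c-\nabla^2c(x_k)$ satisfies*

$$\|Es\|\le L_1\|Qs\|,\qquad |\langle s,Es\rangle|\le L_1\langle s,Qs\rangle\qquad\text{for all } s. \tag{4}$$

*Consequently, for $\|s\|\le1$,*

$$|c(x_k+s)-q^c(s)|\le L_1R(s),\qquad \|\nabla c(x_k+s)-\nabla q^c(s)\|\le L_1\eta(s). \tag{5}$$

*Proof.* The segment from $x_i$ to $x_{i+1}$ lies within distance $w_{ik}/\|s_i\|$ of $x_k$. Hence every column of $Y^c-\nabla^2c(x_k)A$ has norm at most $L$. The matrix $H^cA$ is the orthogonal projection of $Y^c$ on a subspace that contains $\nabla^2c(x_k)A$. Thus $\|EA\|_F\le L_1$, which gives the first inequality in (4).

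The symmetric matrix $Q^{-1/2}EQ^{-1/2}$ is similar to $EQ^{-1}$, whose norm is at most $L_1$. Its eigenvalues therefore lie in $[-L_1,L_1]$, which gives the second inequality. Taylor's theorem now yields (5). □

For $M>0$, these bounds suggest minimizing $\tilde f$ subject to $\tilde d_j\ge0$, where

$$\tilde f(s)=q^f(s)-f(x_k)+MR(s),\qquad \tilde d_j(s)=q^{d_j}(s)-MR(s).$$

Only an approximate stationary point is needed. Call $(s,\lambda)\in\mathbb R^n\times\Lambda$ *admissible* if

$$s\ne0,\qquad \tilde f(s)\le0,\qquad \tilde d_j(s)\ge0\quad\text{for all } j,$$

$$\lambda^j=0\ \text{ whenever }\ \tilde d_j(s)>\|s\|^3,\qquad \Big\|\lambda^0\nabla\tilde f(s)-\sum_j\lambda^j\nabla\tilde d_j(s)\Big\|\le\|s\|^2.$$

**Lemma 2.** *If $x_k\in X$ is not a Fritz John point, an admissible pair exists. If $J$ is finite, one is obtained after finitely many steps of a barrier method applied to the model problem.*

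*Proof.* The origin is not a Fritz John point of the model problem. So there is $s^0$ with $\tilde f(s^0)<0$ and all $\tilde d_j(s^0)>0$. Since $\tilde f$ is coercive, the model problem has a minimizer. It is nonzero and, with its Fritz John multiplier, forms an admissible pair.

For finite $J$, let $\Phi_\mu=\tilde f-\mu\sum_j\ln\tilde d_j$, which has compact level sets. A safeguarded Newton method with line search finds, in finitely many steps, a point $s_\mu$ with $\Phi_\mu(s_\mu)\le\Phi_\mu(s^0)$ and $\|\nabla\Phi_\mu(s_\mu)\|\le\mu$. The $\tilde d_j$ are bounded above, so $\tilde f(s_\mu)\le\tilde f(s^0)+O(\mu)$. Thus $s_\mu$ is bounded and bounded away from zero as $\mu\to0$.

Put $z^j=\mu/\tilde d_j(s_\mu)$ if $\tilde d_j(s_\mu)\le\|s_\mu\|^3$, and $z^j=0$ otherwise. Then $\nabla\tilde f(s_\mu)-\sum_jz^j\nabla\tilde d_j(s_\mu)=O(\mu)$. So $s_\mu$ and $(1,z)/(1+\sum_jz^j)$ form an admissible pair for all small $\mu$. □

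**Algorithm B**

*Parameter.* $M_0>0$.

*Data.* $x_0\in X$.

*Step 0: Initialization.* Set $k=0$ and $M=M_0$.

*Step 1: Estimates.* If $x_k$ is a Fritz John point, stop. Otherwise form $Q=Q_k$ and the matrices $H^c$.

*Step 2: Trial step.* Find an admissible pair $(s,\lambda)$.

*Step 3: Test.* If

$$\|s\|\le1,\qquad x_k+s\in X_0,\qquad f(x_k+s)\le f(x_k)-\|s\|^3, \tag{6}$$

go to Step 4. Otherwise double $M$ and return to Step 2.

*Step 4: Updates.* Set $(s_k,\lambda_k)=(s,\lambda)$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and go to Step 1.

**Remark 1.** As in [5], $x_0$ may be a boundary point. No second order correction is computed.

**Remark 2.** The *exact-Hessian version* takes $H^c=\nabla^2c(x_k)$ and $Q=0$. Then (3)–(5) still hold, and so do all the results below.

**Remark 3.** If $f$ is convex, the $d_j$ are concave and $2M\ge L_1$, the model problem is convex by (4).

## 3. Convergence analysis

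Write $\eta_k=\|Q_ks_k\|+\|s_k\|^2$. We first show that only finitely many trial steps are rejected, and that $\eta_k$ controls the optimality residual at $x_{k+1}$.

**Lemma 3.** *If $M\ge\bar M:=(n+2)L_1$, every admissible pair passes test (6). Moreover, with $C=1+L_1+3\max\{M_0,2\bar M\}$,*

$$\|G(x_{k+1},\lambda_k)\|\le C\eta_k,\qquad \sigma(x_{k+1},\lambda_k)\le C(1-\lambda_k^0)\|s_k\|\eta_k. \tag{7}$$

*Proof.* By (3) and (4), $\|H^f\|\le L+2nL_1$. If $M\ge\bar M$, it follows that $\tilde f(s)>0$ for $\|s\|>1$. An admissible $s$ thus has norm at most one. Since $M\ge L_1+1$, (5) gives

$$d_j(x_k+s)\ge\tilde d_j(s)+R(s)>0,\qquad f(x_k+s)-f(x_k)\le\tilde f(s)-R(s)\le-\|s\|^3.$$

In particular, $M$ never exceeds $\max\{M_0,2\bar M\}$.

By (5), the gradient of each model at $s_k$ differs from the true gradient at $x_{k+1}$ by at most $(L_1+3M)\eta_k$. If $\lambda_k^j>0$, then also $d_j(x_{k+1})\le\|s_k\|^3+(L_1+M)R(s_k)$. Together with admissibility, these bounds give (7). □

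Thus the algorithm is well defined. We suppose from now on that it does not stop.

**Theorem 4.** *Suppose Assumption 1 holds and $\{x_k\}$ is bounded. Then at most $\max\{0,\lceil\log_2(\bar M/M_0)\rceil\}$ trial steps are rejected in the entire run. Every accumulation point is a Fritz John point, and is a KKT point if it satisfies MFCQ.*

*Proof.* A single $L$ serves for all iterations, so the first claim follows from Lemma 3. By (6), $s_k\to0$, and so $\eta_k\to0$ by (3). If $x_{k+1}\to x^*$ along a subsequence, (7) shows that $G(x^*,\lambda_k)$ and $\sigma(x^*,\lambda_k)$ tend to zero along it. The range of $(G,\sigma)(x^*,\cdot)$ is compact, so $x^*$ is a Fritz John point. MFCQ rules out $\lambda^0=0$. □

We turn to the rate. If MFCQ holds at $x^*$, summing (2) with weights $\lambda^j$ yields constants $\kappa,\delta>0$ such that

$$1-\lambda^0\le\kappa\big(\sigma(x,\lambda)+\|G(x,\lambda)\|+\lambda^0\|g(x)\|\big) \tag{8}$$

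for all $\lambda\in\Lambda$ and all $x\in X$ with $\|x-x^*\|\le\delta$.

**Assumption 2.** The sequence $\{x_k\}$ has an accumulation point $x^*$ at which MFCQ holds. There are $\theta\in[2,3)$ and $\kappa,\delta>0$ such that, for all $\lambda\in\Lambda$ and all $x\in X$ with $\|x-x^*\|\le\delta$, we have (8) and

$$\|x-x^*\|^\theta\le\kappa\,(f(x)-f(x^*)), \tag{9}$$

$$f(x)-f(x^*)\le\kappa\big(\sigma(x,\lambda)+\|x-x^*\|\,\|G(x,\lambda)\|\big). \tag{10}$$

The error bound (10) is often a consequence of the growth condition (9). For finite $J$, a related bound appears in [1].

**Proposition 5.** *Suppose MFCQ and (9) hold at $x^*$. Then (10) holds, for suitable $\kappa$ and $\delta$, in each of the following cases.*

*(a) $f$ is convex and all $d_j$ are concave.*

*(b) $\theta=2$ and $J$ is finite.*

*(c) $\theta=2$ and, for every KKT multiplier at $x^*$, the Hessian of the Lagrangian is positive semidefinite on the critical cone*

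$$\{u:\ \langle g(x^*),u\rangle\le0,\ \ \langle\nabla d_j(x^*),u\rangle\ge0\ \text{ for all } j\in I(x^*)\}.$$

*Proof.* Suppose not. Then there are $\lambda_i\in\Lambda$ and feasible points $y_i=x^*+\xi_i\to x^*$ such that $\phi_i:=f(y_i)-f(x^*)>0$ and

$$\sigma(y_i,\lambda_i)+\|\xi_i\|\,\|G(y_i,\lambda_i)\|=o(\phi_i).$$

Since $\phi_i=O(\|\xi_i\|)$, both residuals tend to zero. By (8), $\lambda_i^0$ is bounded away from zero for large $i$. With $\mathcal L_i=\lambda_i^0f-\sum_j\lambda_i^jd_j$, feasibility of $x^*$ gives

$$\lambda_i^0\phi_i\le\sigma(y_i,\lambda_i)+\mathcal L_i(y_i)-\mathcal L_i(x^*).$$

In case (a), convexity makes the right-hand side at most $o(\phi_i)$, a contradiction. In the other cases, Taylor expansion gives

$$\lambda_i^0\phi_i\le o(\phi_i)-\tfrac12\langle\xi_i,\nabla^2\mathcal L_i(x^*)\xi_i\rangle+O(\|\xi_i\|^3).$$

Hence $\phi_i=O(\|\xi_i\|^2)$ and, by (9), there is $a>0$ such that for large $i$

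$$\langle\xi_i,\nabla^2\mathcal L_i(x^*)\xi_i\rangle\le-a\|\xi_i\|^2. \tag{11}$$

In case (c), every limit point of $\xi_i/\|\xi_i\|$ is a critical direction. The triples $(G(x^*,\lambda_i),\sigma(x^*,\lambda_i),\nabla^2\mathcal L_i(x^*))$ lie in the convex hull of a compact set. Any limit point of these triples is therefore realized by some $\lambda\in\Lambda$, necessarily a KKT multiplier. This contradicts (11).

In case (b), pass to a subsequence on which each ratio $d_j(y_i)/\|\xi_i\|$ either tends to zero or stays away from zero. For indices of the second kind, $\lambda_i^j=o(\|\xi_i\|)$. Let $B$ have as rows the gradients $\nabla d_j(x^*)$ for indices of the first kind, so that $B\xi_i=o(\|\xi_i\|)$.

We have $G(x^*,\lambda_i)=O(\|\xi_i\|)$. Letting $i\to\infty$ shows that $g(x^*)$ lies in the range of $B^T$. Hence $G(x^*,\lambda_i)=B^Tu_i+o(\|\xi_i\|)$ with $u_i=O(\|\xi_i\|)$. It follows that

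$$\langle\xi_i,\nabla^2\mathcal L_i(x^*)\xi_i\rangle=\langle G(y_i,\lambda_i)-G(x^*,\lambda_i),\xi_i\rangle+O(\|\xi_i\|^3)=o(\|\xi_i\|^2),$$

again contradicting (11). □

Linear independence implies MFCQ, and second order sufficiency implies (9) with $\theta=2$. Case (b) therefore covers the setting of [5, Theorem 11].

Put

$$e_k=\|x_k-x^*\|,\qquad \Delta_k=f(x_k)-f(x^*),\qquad \varepsilon_k=\Delta_k^{1/\theta}.$$

Since $x^*$ is an accumulation point, $\Delta_k$ decreases strictly to zero. Through Theorem 8, $C$ denotes positive constants that depend only on $n,\theta,\kappa,\delta,L,M_0$.

**Lemma 6.** *Suppose Assumptions 1 and 2 hold. Let $k_0$ be any index with*

$$e_{k_0}\le\delta,\qquad \Delta_{k_0}\le1,\qquad (\kappa\Delta_{k_0})^{1/\theta}+\Delta_{k_0}^{1/3}\le\delta.$$

*Then $x_k\to x^*$, and for all $k\ge k_0$ we have $e_k^\theta\le\kappa\Delta_k$, $\|s_k\|\le C\varepsilon_k$, and*

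$$\Delta_{k+1}\le C\eta_k\big((1-\lambda_k^0)\|s_k\|+e_{k+1}\big). \tag{12}$$

*Further, with $\gamma=\min\{1,\|g(x^*)\|\}$ and $\pi_k=\max\{\gamma,\varepsilon_{k+1}/\varepsilon_k\}$,*

$$\varepsilon_{k+1}^\theta\le C\,\pi_k\,\varepsilon_k\,\eta_k. \tag{13}$$

*Proof.* By (6), $\|s_k\|^3\le\Delta_k$. If $k\ge k_0$ and $e_k\le\delta$, then (9) gives $e_{k+1}\le(\kappa\Delta_k)^{1/\theta}+\Delta_k^{1/3}\le\delta$. Induction yields convergence and the bounds on $e_k$ and $s_k$. In particular, Theorem 4 applies. Inequality (12) follows from (7) and (10).

If $\eta_k\ge\varepsilon_{k+1}$, then $\varepsilon_{k+1}^\theta\le\varepsilon_{k+1}^2\le\varepsilon_{k+1}\eta_k$, which gives (13). Otherwise (7) and (8) give

$$1-\lambda_k^0\le C(\eta_k+\|g(x_{k+1})\|)\le C(\gamma+\varepsilon_{k+1}),$$

and (13) follows from (12). □

It remains to bound $\eta_k$. The steps need not be in general position, and $Q_k$ need not tend to zero. However, a large value of $\eta_k$ forces a certain determinant to grow, and the total growth of that determinant is limited.

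Shift indices so that $k_0=0$. For $i\ge0$ put $p_i=s_i/\varepsilon_i^2$. Let $p_{-1},\dots,p_{-n}$ be the coordinate vectors, and redefine $\varepsilon_i=1$ for $i<0$. Let $V_k$ be the largest absolute value of a determinant formed from $n$ of the vectors $p_{-n},\dots,p_{k-1}$. Thus $V_0=1$ and $V_k$ is nondecreasing.

**Lemma 7.** *In the setting of Lemma 6, for all $k\ge0$,*

$$\eta_k\le C\varepsilon_k^2\,\frac{V_{k+1}}{V_k},\qquad \max\{\gamma,\varepsilon_k\}\,V_k\le C\prod_{l=1}^{n-1}\varepsilon_{k-l}^{-1}. \tag{14}$$

*Proof.* For $0\le i<k$, Lemma 6 gives $w_{ik}\le C\varepsilon_i^2$. By (3), $\|Q_kp_i\|\le C$ for $-n\le i<k$. Expand $p_k$ in a basis that attains $V_k$. By Cramer's rule, the coefficients have modulus at most $V_{k+1}/V_k$. Hence $\|Q_ks_k\|\le C\varepsilon_k^2V_{k+1}/V_k$. Since $\|s_k\|^2\le C\varepsilon_k^2$, the first inequality follows.

Next, $\|p_i\|\le C/\varepsilon_i$ and $\varepsilon_i$ is nonincreasing. Hadamard's inequality gives

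$$V_k\le C\prod_{l=1}^{n}\varepsilon_{k-l}^{-1}\le \frac{C}{\varepsilon_k}\prod_{l=1}^{n-1}\varepsilon_{k-l}^{-1}.$$

Finally, suppose $\gamma>0$. For $i\ge0$, since $\theta\ge2$,

$$|\langle g(x^*),x_i-x^*\rangle|\le\Delta_i+Le_i^2\le C\varepsilon_i^2.$$

So every $p_i$ has a component of size at most $C/\gamma$ along $g(x^*)$. Use orthonormal coordinates with first axis along $g(x^*)$, expand each determinant along its first row, and apply Hadamard's inequality to the minors. This gives $V_k\le(C/\gamma)\prod_{l=1}^{n-1}\varepsilon_{k-l}^{-1}$. □

We can now prove the main result. Equation (1) has exactly one solution, because $\theta t-2-t^{1-n}$ increases without bound and is negative at $t=1$.

**Theorem 8.** *Suppose Assumptions 1 and 2 hold. Then $x_k\to x^*$, and all but finitely many iterations use a single evaluation. Moreover:*

*(i) There is $\bar\Delta\in(0,1)$, depending only on $n,\theta,\kappa,\delta,L,M_0$, such that if $e_{k_0}\le\delta$ and $\Delta_{k_0}\le\bar\Delta$, then*

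$$\kappa^{-1}e_{k_0+k}^\theta\le\Delta_{k_0+k}\le\Delta_{k_0}^{\,\alpha\tau^k}\quad\text{for all }k\ge0,\qquad \alpha=\frac{3-\theta}{2(n+2)\tau^n}.$$

*In particular, the R-order of convergence is at least $\tau$.*

*(ii) If $\theta=2$, then $e_{k+1}/e_k\to0$.*

*(iii) In the exact-Hessian version, $\Delta_{k+1}\le C\Delta_k^{3/\theta}$ for all $k\ge k_0$.*

*Proof.* The first assertions follow from Lemma 6 and Theorem 4.

(i) Take $\bar\Delta$ small enough for Lemma 6, and shift indices as above. Each $\pi_i$ is at most one. The product $\prod_{i=0}^{k-1}\pi_i$ is at most $\gamma$ if some factor equals $\gamma$, and equals $\varepsilon_k/\varepsilon_0$ otherwise. In both cases it is at most $\max\{\gamma,\varepsilon_k\}/\varepsilon_0$. Multiplying (13) over iterations $0,\dots,k-1$ and using (14), we obtain, for $k\ge1$,

$$\prod_{i=1}^{k}\varepsilon_i^\theta\le C^k\,\varepsilon_0^{-1}\prod_{i=0}^{k-1}\varepsilon_i^3\ \prod_{l=1}^{n-1}\varepsilon_{k-l}^{-1}.$$

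Put $\ell_i=-\ln\varepsilon_i\ge0$ and $S_k=\sum_{i\le k}\ell_i$. Take logarithms and discard the nonnegative term $(\theta-1)\ell_0$. For some $b>0$ with the same dependence as $C$, we get

$$\theta S_k\ge2S_{k-1}+S_{k-n}-(3-\theta)bk,\qquad k\ge1. \tag{15}$$

Let $k_1=(n+2)/(3-\theta)$ and $T_k=S_k-b(k+k_1)$. Then (15) becomes

$$\theta T_k\ge2T_{k-1}+T_{k-n}.$$

Decrease $\bar\Delta$ so that $\ell_0\ge2b(n+k_1)$. Then $T_0,\dots,T_{n-1}\ge\ell_0/2$. By (1) and induction, $T_k\ge\frac12\ell_0\tau^{k-n+1}$ for all $k\ge0$.

Since $\ell_i$ is nondecreasing, $S_{k-n}\ge S_{k-1}-(n-1)\ell_k$. Substituting this in (15) gives

$$(\theta+n-1)\ell_k\ge(3-\theta)(S_{k-1}-bk)\ge(3-\theta)T_{k-1}.$$

Hence $\ell_k\ge\alpha\ell_0\tau^k$ for $k\ge1$. This also holds for $k=0$, and (i) follows.

(ii) Let $u_k=s_k/\|s_k\|$. We claim that $Q_ku_k\to0$. By (3), for $i<k$,

$$\|Q_ku_k\|\le2\sqrt n\,(\|s_i\|+\|x_k-x_{i+1}\|)+2n\|u_k-u_i\|.$$

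Every subsequence of $\{u_k\}$ has a convergent subsequence. Taking $i$ and $k$ to be consecutive indices of the latter proves the claim. Thus $\eta_k=o(\|s_k\|)$. Since $\|s_k\|\le e_k+e_{k+1}$, (9) and (12) give $e_{k+1}^2=o\big((e_k+e_{k+1})^2\big)$, whence $e_{k+1}=o(e_k)$.

(iii) Here $\eta_k=\|s_k\|^2\le C\varepsilon_k^2$, and (13) applies. □

At solutions that are regular in the sense of [5], the quadratic rate is retained and Step 2 becomes inexpensive.

**Proposition 9.** *Let $J$ be finite. Suppose linear independence, strict complementarity and second order sufficiency hold at an accumulation point $x^*$.*

*(i) In the exact-Hessian version, $e_{k+1}=O(e_k^2)$.*

*(ii) Suppose exact Hessians are used, or that $2M\ge L_1$ eventually. Then, for large $k$, one linear least squares problem and two Newton steps produce an admissible pair.*

*Proof.* Theorem 8 applies with $\theta=2$. Let $I=I(x^*)$, and let $B(x)$ be the Jacobian of $d_I$. The map $(x,z)\mapsto(g(x)-B(x)^Tz,\ d_I(x))$ has a nonsingular Jacobian at the KKT pair $(x^*,z^*)$. Near that pair, therefore,

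$$\|x-x^*\|=O\big(\|g(x)-B(x)^Tz\|+\|d_I(x)\|\big). \tag{16}$$

For large $k$, admissibility forces $\lambda_k^j=0$ for $j\in J\setminus I$. By (7), (8) and linear independence, $\lambda_k^I/\lambda_k^0\to z^*>0$. Thus the support of $\lambda_k$ identifies $I$, and (7) and (16) give $e_{k+1}=O(\eta_k)$. Since $\|s_k\|=O(e_k)$, this proves (i).

For (ii), write $B$ and $d_I$ for the values at $x_k$. Let $\hat z$ minimize $\|g(x_k)-B^Tz\|$, so that $\hat z=z^*+O(e_k)$. Apply Newton's method, starting at $(0,\hat z)$, to

$$\Psi(s,z)=\Big(\nabla\tilde f(s)-\sum_{j\in I}z^j\nabla\tilde d_j(s),\ \ \big(\tilde d_j(s)-\tfrac12\|s\|^3\big)_{j\in I}\Big).$$

The initial residual is $O(e_k)$. The initial Jacobian has block rows $(W,-B^T)$ and $(B,0)$, where

$$W=H^f-\sum_{j\in I}\hat z^jH^{d_j}+2M\Big(1+\sum_{j\in I}\hat z^j\Big)Q.$$

By (3) and (4), $W$ is bounded and dominates the Hessian of the Lagrangian at $(x_k,\hat z)$. Second order sufficiency then gives constants $a_1,a_2>0$ such that

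$$\langle u,Wu\rangle\ge a_1\|u\|^2-a_2\|Bu\|^2\quad\text{for all } u. \tag{17}$$

So the inverse of the initial Jacobian is bounded uniformly in $k$. The derivative $\Psi'$ is uniformly Lipschitz on bounded sets. Two Newton steps thus give $(s,z)=(0,\hat z)+O(e_k)$ with $\Psi(s,z)=O(e_k^4)$.

By (16), $e_k=O(\|s\|+e_k^4)$, so $e_k=O(\|s\|)$. Let $\lambda$ be proportional to $(1,z)$, extended by zero. For large $k$, all conditions of admissibility then hold, except possibly $\tilde f(s)\le0$. To check that one, expand the model Lagrangian about $s$ and evaluate it at the origin:

$$\tilde f(s)=-\langle z,d_I\rangle-\tfrac12\langle s,Ws\rangle+O(e_k^3).$$

We have $Bs=-d_I+O(e_k^2)$, $0\le d_I\to0$ and $z\to z^*>0$. By (17), $\tilde f(s)<0$ for large $k$. □

## 4. Worst-case examples

A *deterministic first-order method* selects points $x_0,x_1,\dots$, each as a function of the evaluations at the preceding points. A *second-order method* also receives all Hessians. The method knows $J$, its points need not be feasible, and its computing effort is unrestricted. Our construction uses the resisting-oracle idea of [12].

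**Theorem 10.** *Let $n\ge2$ and $\theta\in[2,3)$. Put $t=\tau$ for first-order methods and $t=3/\theta$ for second-order methods. There are a compact metric space $J$ and a constant $b>0$ with the following property. For every deterministic method there is a problem (P) with linear objective such that Assumption 1 holds, MFCQ and (8)–(10) hold at the unique minimizer $x^*$ with $\kappa=8$ and $\delta=1$, and*

$$\|x_k-x^*\|\ge\exp(-b\,t^k)\quad\text{for all } k\ge0. \tag{18}$$

*If $\theta=2$, the problem is convex. If, in addition, (18) is required only for $k\le N$, then $(2n-2)^{N+1}$ constraints suffice, and $x^*$ satisfies linear independence, strict complementarity and second order sufficiency. The constant $b$ and the bounds in Assumption 1 depend neither on the method nor on $N$.*

*Proof.* Let $r=n-1$, write $x=(y,w)\in\mathbb R^r\times\mathbb R$, and set $f(x)=w$. Let $q=r$ in the first-order case and $q=0$ in the second-order case, so that $\theta t=2+t^{-q}$. In this proof, $C$ and $C_1$ depend only on $n$.

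*Scales.* Let $\omega\in(0,\frac12]$ be a sufficiently small constant, depending only on $n$. Put

$$\rho_k=\omega^{-1/(3-\theta)}\exp(-bt^k).$$

Choose $b$ so large that $\rho_{-q}\le1$ and $\rho_{k+1}\le\omega\rho_k$ for $k\ge-q$. By construction,

$$\rho_{k+1}^\theta=\omega\,\rho_k^2\,\rho_{k-q}. \tag{19}$$

*Base functions.* Let $U$ be the compact space of sequences $u=(u_0,u_1,\dots)$ of signed coordinate vectors of $\mathbb R^r$. Let $m(u)=2\sqrt r\sum_{i\ge0}\rho_iu_i$. For $\theta=2$, take $J=U$ and $P_u(y)=\|y-m(u)\|^2$. For $\theta>2$, take $J=U\times\{v\in\mathbb R^r:\|v\|\le1\}$ and

$$P_{u,v}(y)=\|v\|^{\theta-2}\big(2\langle v,y-m(u)\rangle-\|v\|^2\big).$$

Each $P_j$ is convex and satisfies $P_j(y)\le2\|y-m(u)\|^\theta$. For $\theta>2$, this is because the bracket is at most $\|y-m(u)\|^2$ and is positive only if $\|v\|<2\|y-m(u)\|$.

*The hidden sequence.* We construct $u^*\in U$ one term at a time. Write $m_k=2\sqrt r\sum_{i=0}^k\rho_iu_i^*$, with $m_{-1}=0$. When the method announces $x_k=(y_k,w_k)$, choose a hyperplane $\Pi_k\subset\mathbb R^r$ that contains $y_i$ for $\max\{0,k-r+1\}\le i\le k$. Orient its unit normal so that $m_{k-1}$ lies on the nonnegative side. Choose $u_k^*$ to have inner product at least $1/\sqrt r$ with this normal. Then $\operatorname{dist}(m_k,\Pi_k)\ge2\rho_k$.

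For small $\omega$, all later $m_l$ and their limit $y^*=m(u^*)$ lie within $\rho_k/2$ of $m_k$. Hence

$$\|m_l-y_k\|\ge\rho_k\quad(l\ge k),\qquad \|y^*-y_k\|\ge\rho_k. \tag{20}$$

Fix a smooth function $\chi\ge0$ that equals one on the ball of radius $1/2$ and has compact support in the open unit ball. Set $\beta_{-1}=1$ and, for $k\ge0$,

$$\beta_k(y)=\chi\Big(\frac{y-m_k}{\rho_{k-q}}\Big)\,\frac{\operatorname{dist}(y,\Pi_k)^2}{\operatorname{dist}(m_k,\Pi_k)^2}.$$

The second factor is the square of an affine function. That function has gradient of norm at most $1/\rho_k$, and modulus at most $2\rho_{k-q}/\rho_k$ on the support of the first factor. Hence

$$\|\nabla^l\beta_k\|\le C\rho_{k-q}^{\,2-l}/\rho_k^2\quad(0\le l\le3). \tag{21}$$

Also $\beta_k(y^*)\ge9/16$. By (20), $\beta_k$ vanishes near $y_i$ for $i\le k-q$. Its value and gradient vanish at the remaining $y_i$ with $i\le k$, since these lie in $\Pi_k$. When $q=0$, no points remain.

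*The constraints.* Put $K=8(8\sqrt r)^3$ and $d_j(x)=w-\varphi_j(y)$. Here $\varphi_j=P_j$ if $u=u^*$, and

$$\varphi_j=P_j-K\rho_i^\theta\beta_{i-1}\quad\text{if $i$ is the first index with } u_i\ne u_i^*.$$

This definition is not circular. Once $u_k^*$ is chosen, $\varphi_j$ is known whenever $i\le k$. For every other $j$, the information returned at $y_k$ is that of $P_j$, whatever choices are made later.

For $i\ge1$ and $l\le3$, (19) and (21) bound the $l$th derivative of the subtracted term by $C\omega\rho_{i-1-q}^{3-l}$. This is uniformly bounded, and for $l\le2$ it tends to zero as $i\to\infty$. Since $i$ is locally constant in $u\ne u^*$, Assumption 1 holds. For $\theta=2$ and small $\omega$, every $\varphi_j$ is convex.

*Verification of the hypotheses.* Let $h=\|y-y^*\|$. We claim that

$$\Gamma_j(y):=\varphi_j(y)+\langle\nabla\varphi_j(y),y^*-y\rangle\le\tfrac12h^\theta. \tag{22}$$

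If $u=u^*$, convexity gives $\Gamma_j(y)\le P_j(y^*)\le0$. Otherwise $\|m(u)-y^*\|\le8\sqrt r\rho_i$, so $P_j(y^*)\le K\rho_i^\theta/4$. If $i=0$, this gives $\Gamma_j<0$. If $i\ge1$, convexity of $P_j$, the bound on $\beta_{i-1}(y^*)$ and (21) give

$$\Gamma_j(y)\le K\rho_i^\theta\big(-\tfrac14+C_1h^2/\rho_{i-1}^2\big).$$

If the right-hand side is positive, then $h/\rho_{i-1}\ge(4C_1)^{-1/2}$. It is then at most $C\rho_i^\theta(h/\rho_{i-1})^\theta\le C\omega^2h^\theta$. This proves (22) for small $\omega$.

Taking $y=y^*$ in (22) shows that $x^*=(y^*,0)$ is feasible. The constraints with $u=u^*$ force $w\ge h^\theta$ when $h\le1$ (take $v=y-y^*$ if $\theta>2$), and $w>1$ when $h>1$. So $x^*$ is the unique minimizer, and (18) follows from (20). For feasible $x$ with $\|x-x^*\|\le1$,

$$\|x-x^*\|^\theta\le4(h^\theta+w^\theta)\le8w,$$

which is (9).

MFCQ holds with the direction $(0,1)$. The last component of $G(x,\lambda)$ is $2\lambda^0-1$, which gives (8). Finally, (22) and $h^\theta\le w$ give

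$$\sigma+\langle G,x-x^*\rangle=\lambda^0w-\sum_j\lambda^j\Gamma_j(y)\ge\tfrac14w+\tfrac34(2\lambda^0-1)w.$$

Hence $w\le4\sigma+7\|G\|\,\|x-x^*\|$, which implies (10).

*Finitely many constraints.* For $\theta=2$, repeat the construction with sequences of length $N+1$, so that $y^*=m_N$. All estimates are unchanged. Since $\Gamma_u(y^*)<0$ for $u\ne u^*$, the only constraint active at $x^*$ is $w\ge\|y-y^*\|^2$, with multiplier one. The three regularity conditions follow. □

Together, Theorems 8 and 10 identify the worst-case number of first-order evaluations needed to reach accuracy $\epsilon$ in the local phase, on this class and for $n\ge2$, as

$$\frac{\ln\ln(1/\epsilon)}{\ln\tau}+O(1).$$

The finite version also shows that no deterministic method has a quadratic rate as in [5, Theorem 12] with constants that depend only on $n,L,\kappa,\delta$.

## 5. Concluding remarks

Under MFCQ, the growth condition (9) and the error bound (10), feasibility and monotone descent cost nothing in worst-case order. Algorithm B has both properties, and it matches a lower bound that also applies to methods with neither. This optimality concerns a class in which the number of constraints is unrestricted. Individual problems may admit faster convergence, as Proposition 9 illustrates.

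We have counted evaluations rather than arithmetic operations, and we have run no numerical tests. As stated, the method retains all past gradients. For infinite $J$, it also presumes that the model constraints can be handled over all of $J$. Limited-memory variants and discretization rules that preserve the order $\tau$ are natural next questions.

## References

1. M. Anitescu, "Degenerate nonlinear programming with a quadratic growth condition," SIAM J. Optim., vol. 10, pp. 1116–1135, 2000.
2. M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming," SIAM J. Optim., vol. 12, pp. 949–978, 2002.
3. A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," SIAM J. Optim., vol. 20, pp. 3232–3259, 2010.
4. B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," J. Comput. System Sci., vol. 74, pp. 97–114, 2008.
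5. S. Bakhtiari and A.L. Tits, "A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent," Comput. Optim. Appl., vol. 25, pp. 17–38, 2003.
6. E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos, and Ph.L. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," Math. Program., vol. 163, pp. 359–368, 2017.
7. L. Chen, Y. Wang, and G. He, "A feasible active set QP-free method for nonlinear programming," SIAM J. Optim., vol. 17, pp. 401–429, 2006.
8. D. Fernández, "A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems," Math. Program., vol. 137, pp. 199–223, 2013.
9. A. Griewank, S. Schlenkrich, and A. Walther, "Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps," Optim. Methods Softw., vol. 23, pp. 215–225, 2008.
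10. N.J. Higham, "The symmetric Procrustes problem," BIT, vol. 28, pp. 133–143, 1988.
11. Y. Nabou and I. Necoara, "Moving higher-order Taylor approximations method for smooth constrained minimization problems," preprint, 2024.
12. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
13. Yu. Nesterov and B.T. Polyak, "Cubic regularization of Newton method and its global performance," Math. Program., vol. 108, pp. 177–205, 2006.
14. J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
15. E.R. Panier, A.L. Tits, and J.N. Herskovits, "A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization," SIAM J. Control Optim., vol. 26, pp. 788–811, 1988.
16. E. Polak, D.Q. Mayne, and J.E. Higgins, "On the extension of Newton's method to semi-infinite minimax problems," SIAM J. Control Optim., vol. 30, pp. 367–389, 1992.
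17. K. Svanberg, "A class of globally convergent optimization methods based on conservative convex separable approximations," SIAM J. Optim., vol. 12, pp. 555–573, 2002.
18. Y. Wu, Y. Wang, and Y. Hu, "On primal superlinear convergence of stabilized sequential quadratic programming," arXiv:2611.36313.
19. "Global complexity of quasi-Newton method for linear equality constrained problem," arXiv:2612.40203.
20. "Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence," arXiv:2612.45875.
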